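\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On exterior complex scaling for difference schemes: sharp stability, second order reflection, and many-electron break-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the Shortley--Weller discretization of the Helmholtz equation on a $d$-dimensional box of size $R$ with Cartesian exterior complex scaled layers. We assume that $kh$ is below a fixed constant and that $kR$ is large. The rotation angle satisfies $0<\theta\le\pi/4$ and $(d+1)\theta<\pi$, and the layer thickness lies between $R(kR)^{-1/8}$ and $R$. The squared wave number may be a Hermitian matrix. It is bounded above by $O(k^2)$ plus Coulomb terms and varies slowly in the normal direction near each layer, but it need not become constant at infinity. We prove that the inverse matrix has norm $O(R/k)$ whenever the interior scheme obeys a nontrapping estimate. The result covers the coupled equations of Coulomb break-up, for any number of electrons, any finite set of partial waves and any positive energy. For a localized scatterer with at most polynomial trapping, the inverse is comparable in norm to the outgoing resolvent. In both cases the layers cause a relative error $O((kh)^2)$ on the inner half of the box as $kR\to\infty$, compared with the same scheme on the infinite grid.
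\end{abstract}

\section{Introduction}
Break-up rates of atoms and molecules are computed from Helmholtz equations with one radial variable for each electron \cite{RBIM99,VMRM05}. The grid is closed by \emph{exterior complex scaling} (ECS) \cite{S79}: each coordinate is turned into the complex plane beyond a radius $R$. In acoustics and electromagnetics the same device is a Cartesian \emph{perfectly matched layer} (PML) \cite{B94,CW94}. Before any solver can be assessed, one has to know whether the resulting matrix is invertible, how its condition number grows with $kR$, and whether its solution is close to the outgoing wave.

Reps, Vanroose and bin Zubair \cite{RVZ10} studied this matrix for the Shortley--Weller scheme, with systems of three or more particles as their goal. They located its eigenvalues for a constant wave number in one dimension; see also \cite{RV12}. They argued that the condition number is finite and expected second order accuracy, but estimated neither. Eigenvalues do not settle these questions, because the matrix is far from normal. The usual energy argument is not available either. The field of values reaches into the upper half plane, and we will see that the discrete layer supplies energy to evanescent waves.

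Much is known before discretization. Cartesian layers were analyzed at fixed wave number by Bramble and Pasciak \cite{BP13}, and for variable speed in \cite{OL26}. Chen and Xiang \cite{CX13} gave an inf-sup bound of order $k^{-3/2}$ in a homogeneous medium, and the sharp bound for smooth Cartesian stretching in smooth nontrapping media is in \cite{GGGLS24}. The closest result is due to Galkowski, Lafontaine and Spence \cite{GLS23}, who showed that a radial layer with $C^3$ stretching is exponentially accurate and inherits the bound of the outgoing resolvent. They point out that piecewise linear stretching is not covered. Finite element theory transfers such bounds under mesh conditions that force $kh\to0$ at fixed order, and the recent analysis \cite{GST26} excludes Cartesian layers. At a fixed number of points per wavelength the discrete solution is not close to the continuous one, so no such transfer is possible. In all these works the medium is homogeneous at infinity. In a break-up problem it is not, since bound electrons form wave guides that run into the layers.

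The purpose of this paper is to give a stability and accuracy theory for the ECS matrix itself, uniform in $kh\le\kappa_0$ and in large $kR$. The restrictions on the angle, the layers and the medium are listed in Section~\ref{sec:grid}. The main result, Theorem~\ref{thm:stab}, concerns a nontrapping estimate for grid functions that vanish near the boundary. No boundary treatment can be stable with the bound $O(R/k)$ without this estimate, and we show that with it, ECS is. We verify the estimate for many-electron Coulomb problems at positive energy (Theorem~\ref{thm:coul}). For localized scatterers we also allow polynomial trapping (Theorem~\ref{thm:trap}). In both cases we bound the error caused by the layers. This error is measured against the same scheme on the infinite grid, so it does not include the dispersion error of the scheme.

The main tool is an equivalent inner product in which the one-dimensional matrix is dissipative up to a small shift. It differs from the Euclidean one only in the layer and in a thin adjacent strip. Its tensor powers therefore handle corners and wave guides at once. We construct it as an available storage in the sense of Willems \cite{W72}. We also use the method of Ben-Artzi and Devinatz \cite{BD83} for tensor sums, and gluing arguments in the spirit of \cite{BZ04,DV12}.

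Section~\ref{sec:grid} fixes the discrete problem, and Section~\ref{sec:1d} contains three lemmas on the one-dimensional operator. Stability is proved in Section~\ref{sec:stab} and accuracy in Section~\ref{sec:acc}. The two model problems follow in Section~\ref{sec:MP}.

\section{Exterior complex stretched grids}\label{sec:grid}
Let $\mathbb I=\mathbb Z$ or $\mathbb I=\mathbb N=\{1,2,\dots\}$. In the second case grid functions vanish where $x_i=0$. They take values in $\mathbb C^q$. We write $\|\cdot\|_S$ for the $\ell^2$ norm on $S$, $\nabla_i$ for the forward difference, and $\Omega_a=\{x\in\mathbb I^d:\max_i|x_i|<a\}$. Central differences with mesh width $h$ turn $-h^2(\Delta+\phi)$ into
\[
H_\infty=T+V,\qquad T=\sum_iT_i,\qquad T_iu=2u-u(\cdot+e_i)-u(\cdot-e_i),\qquad V(x)=-h^2\phi(hx).
\]
With a reference wave number $k$ and $R=nh$, put
\[
\kappa=kh,\qquad X=\kappa n=kR,\qquad \tau=n/\kappa,\qquad \delta=X^{-1/8},\qquad w=\lceil\delta n\rceil,\qquad \eta=\delta/\tau .
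\]
Then $\eta w^2\ge X^{5/8}$. A bound $\tau$ for an inverse in these units means $h^2\tau=R/k$ in physical units.

\begin{defn}[Media]
Fix $C_0\ge2$. A Hermitian $V$ is \emph{admissible} if
\begin{align}
V(x)&\ge-C_0\kappa^2-C_0\kappa\textstyle\sum_i1/x_i &&\text{(without the sum if $\mathbb I=\mathbb Z$)},\label{eq:A1}\\
\|\nabla_iV(x)\|&\le C_0\kappa/x_i^2&&\text{whenever } |x_i|,|x_i+1|\ge n/8.\label{eq:A2}
\end{align}
It is \emph{nontrapping} if, for all $v$ supported in $\Omega_{n-1}$ and all real $\lambda$ with $|\lambda|\le\kappa^2/C_0$,
\begin{equation}\label{eq:N}
\|v\|\le C_0\tau\|(H_\infty-\lambda)v\|.
\end{equation}
\end{defn}

Let $0<\theta\le\pi/4$, $(d+1)\theta<\pi$, $\gamma=e^{i\theta}$ and $w\le m\le n$. Give the edge $(j,j+1)$ the length $\gamma_{j+1/2}=1$ if $|j+\frac12|<n$, and $\gamma_{j+1/2}=\gamma$ otherwise. The scaled Shortley--Weller operator, with zero values at $|j|=n+m$, is
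\[
(Lu)_j=\frac1{M_j}\Big(\frac{u_j-u_{j-1}}{\gamma_{j-1/2}}+\frac{u_j-u_{j+1}}{\gamma_{j+1/2}}\Big),\qquad M_j=\frac{\gamma_{j-1/2}+\gamma_{j+1/2}}2 .
\]
Let $[x]_b$ denote $x$ with each coordinate clipped to $[-b,b]$.

\begin{defn}[ECS matrix]
$H=\sum_iL_i+V_n$ on $\Omega_{n+m}$, where $V_n=V$ on $\Omega_n$ and $\|V_n(x)-V([x]_n)\|\le C_0\eta$ elsewhere.
\end{defn}

Thus the medium may be continued constantly across each layer. If $m\le2w$, a Coulomb potential may also be evaluated at the complex nodes.

Throughout, $\kappa\le\kappa_0$ and $X\ge X_0$. These thresholds and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,\theta,C_0$ unless stated otherwise. We write $O(X^{-\infty})$ for $O(X^{-p})$ with every $p$.

\section{Analysis of the one-dimensional operator}\label{sec:1d}
In this section $L$ acts on all integers $j<n+m$, with real edges everywhere to the left of $n$. We often use the index $y=j-n$. The \emph{flux} $J_j(u)=2\Im(u_{j+1}\bar u_j)$ satisfies
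\begin{equation}\label{eq:flux}
J_{j-1}(u)-J_j(u)=2\Im\big((Tu)_j\bar u_j\big).
\end{equation}
Lemma~\ref{lem:res} describes the resolvent, Lemma~\ref{lem:P} gives the inner product, and Lemma~\ref{lem:refl} bounds the reflection.

For $\Im z\ge\eta/2$ let $\omega=\min(1,|z|^{1/2})$. Let $\zeta,\nu$ be the roots in the unit disk of $\zeta+\zeta^{-1}=2-z$ and $\nu+\nu^{-1}=2-\gamma^2z$, and put
\[
\mu=\frac{\zeta^{-1}-\zeta}2,\quad \tilde\mu=\frac{\nu^{-1}-\nu}{2\gamma}\,\frac{1+\nu^{2m}}{1-\nu^{2m}},\quad r=\frac{\mu-\tilde\mu}{\mu+\tilde\mu},\quad
\Psi_y=\begin{cases}\zeta^{-y},&y\le0,\\ \frac{\nu^y-\nu^{2m-y}}{1-\nu^{2m}},&y\ge0.\end{cases}
\]

\begin{lem}\label{lem:res}
Let $\Im z\ge\eta/2$.
\begin{enumerate}
\item[(a)] $|1-\zeta|+|1-\nu|\lesssim\omega$ and $|\nu|\le\min(e^{-c\omega},C/|z|)$. The last bound also holds for $|\zeta|$ if $\Re z\notin[0,5]$.
\item[(b)] $\Im z\sum_{y<0}|\Psi_y|^2=\Im\zeta\le|\mu|$, and $\Im z+\sqrt{\Im z}\lesssim|\mu|\lesssim|\tilde\mu|\asymp|\mu+\tilde\mu|\asymp\omega(1+|z|)$.
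\item[(c)] $|r|\lesssim\min(1,|z|)+O(X^{-\infty})$. If $\Re z\ge0$, then $-\Im\tilde\mu\gtrsim\omega$.
\item[(d)] $G(z)=(L-z)^{-1}$ exists. If $u^D$ solves $(L-z)u^D=g$ at $y\ne0$ with $u_0^D=0$, then
\begin{equation}\label{eq:G}
G(z)g=u^D+\frac{\sum_yM_y\Psi_yg_y}{\mu+\tilde\mu}\Psi,\qquad G(z)_{jj'}=\frac{\zeta^{|j-j'|}+r\zeta^{2n-j-j'}}{2\mu}\quad(j,j'<n).
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
We have $\arg(-\gamma^2z)\in(2\theta-\pi,2\theta)$. For small $z$, $-\log\zeta=\sqrt{-z}(1+O(z))$ and $-\log\nu=\gamma\sqrt{-z}(1+O(z))$. Together with compactness and the behavior at infinity, this gives (a). Hence $\nu^m=O(X^{-\infty})$.

With principal roots,
\[
\mu=\sqrt{-z}\sqrt{1-z/4},\qquad \tilde\mu=\mu_\gamma(1+O(X^{-\infty})),\qquad \mu_\gamma=\sqrt{-z}\sqrt{1-\gamma^2z/4}.
\]
The last root has modulus $\asymp(1+|z|)^{1/2}$ and argument in $(\theta-\frac\pi2,\theta)$, while $\Re\sqrt{1-z/4}\ge0$. This gives the size estimates in (b). The identity in (b) is the imaginary part of the equation for $\zeta$, and $-\Im\mu\ge\Im\zeta$.

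For (c) use $\mu^2-\mu_\gamma^2=(1-\gamma^2)z^2/4$, and $\arg\mu_\gamma\in(\theta-\pi,-\frac\pi4]$ for $\Re z\ge0$. For (d), insert $u^D+u_0\Psi$ in the row $y=0$ and use $u^D_{-1}=\sum_{y<0}\Psi_yg_y$ and $u_1^D=\gamma^2\sum_{y>0}\Psi_yg_y$.
\end{proof}

\begin{rem}[The layer is not passive]
A solution with $u_0=1$ at a real energy $z$ sends the flux $-2\Im\mu_\gamma$ into an infinite layer. This flux is negative for every $z<0$. Moreover, $\Im(PL)$ is indefinite for every positive diagonal $P$, since its entry at $(n-1,n-1)$ vanishes and its entry at $(n-1,n)$ does not.
\end{rem}

\begin{lem}\label{lem:P}
Let $\Gamma=\{-w<y<m\}$. There is a Hermitian $P=I\oplus P_\Gamma$ with $c\le P\le C$ such that
\[
\Im\ip{PLu}{u}\le\eta\ip{P_\Gamma u_\Gamma}{u_\Gamma}\qquad\text{for all }u .
\]
\end{lem}
\begin{proof}
A \emph{trajectory} is a function $u\in L^2((0,\infty);\mathbb C^{\Gamma\cup\{-w\}})$ with $i\dot u=(L-i\eta)u$ on $\Gamma$. The value $u_{-w}(t)$ is a free input. If $u_\Gamma(0)=g$, then $\hat u=i\int_0^\infty e^{i\lambda t}u\,dt$ solves $(L-z)\hat u=g$ on $\Gamma$, with $z=\lambda+i\eta$. Define
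\begin{gather*}
\mathcal N(u)=\sum_{-w<y<0}|u_y|^2,\qquad \mathcal Q(u)=\sum_{y\ge0}|u_{y+1}-u_y|^2,\qquad \mathcal F=2\eta\mathcal N+J_{-1},\\
\|u\|_z^2=\eta\|u\|_\Gamma^2+\mathcal Q(u)+\omega|u_0|^2+\omega^{-1}\big(|u_0-u_{-1}|^2+|u_1-u_0|^2\big).
\end{gather*}
Since $J_{-1}=2\Im((u_0-u_{-1})\bar u_0)$, we have $|\mathcal F(u)|\lesssim\|u\|_z^2$.

\emph{Step 1: $\mathcal F(v)\gtrsim\|v\|_z^2$ if $(L-z)v=0$ on $\Gamma$.} We may take $v_0=1$. Then $v=\Psi$ for $y\ge0$, and $v_0-v_{-1}=z/2-\tilde\mu$. So
\[
J_{-1}(v)=\eta-2\Im\tilde\mu,\qquad \|v\|_z^2\lesssim\eta\mathcal N(v)+\omega(1+|z|)^2 .
\]
For $\lambda\in[0,5]$ the claim follows from Lemma~\ref{lem:res}(c). For other $\lambda$ use $v_y=\frac{\mu+\tilde\mu}{2\mu}(\zeta^y+r\zeta^{-y})$ for $y\le0$. Summation over $-w<y\le-w/2$ gives
\[
\eta\mathcal N(v)\gtrsim\eta w(1+|z|)^2e^{c\omega w}\gtrsim\eta w^2\,\omega(1+|z|)^2 .
\]
As $\eta w^2$ is large, this term dominates all the others.

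\emph{Step 2: $\int\|G(z)g\|_z^2\,d\lambda\lesssim\|g\|^2$ for $g$ supported in $\Gamma$.} On the two sides of $y=0$, $u^D$ is given by the resolvents of $T$ and $\gamma^{-2}T$ with Dirichlet conditions. The spectral theorem and $|\gamma^{-2}t-z|\gtrsim t+|z|$ for $t\ge0$ give $\int(\eta\|u^D\|^2+\mathcal Q(u^D))\,d\lambda\lesssim\|g\|^2$. Also $\|\Psi\|_z^2\lesssim\omega$. By \eqref{eq:G} it remains to bound $\int\omega^{-1}|u^D_{\pm1}|^2d\lambda$.

For $|z|\ge6$ the integrand is $O(|z|^{-2}\|g\|^2)$. The rest of the line is covered by sets of measure $O(4^{-l})$ on which $\omega\asymp2^{-l}$, $l\ge0$. By Hilbert's inequality, $u_1^D$ contributes at most a constant times
\[
\sum_l2^{-l}\Big(\sum_{y>0}e^{-c2^{-l}y}|g_y|\Big)^2\lesssim\sum_{y,y'>0}\frac{|g_yg_{y'}|}{y+y'}\lesssim\|g\|^2 .
\]
Next, $u^D_{-1}=\zeta p(\zeta)$, where the polynomial $p$ has the coefficients $g_y$, $y<0$. The function $z^{-1/4}\zeta p(\zeta)$ lies in the Hardy space of the upper half plane, so its norm on $\Im z=\eta$ is at most its norm on $\mathbb R$. There $\zeta$ runs through the boundary of the upper half disk, and $|\lambda|^{-1/2}|\zeta|^2|d\lambda|\le2|d\zeta|$. Parseval's identity and the Fej\'er--Riesz inequality finish the step.

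\emph{Step 3: definition and upper bound.} With a small $c>0$, put $\sigma=J_{-w}-c(\mathcal Q+\eta\|\cdot\|_\Gamma^2)$ and
\[
S(g)=\sup\Big\{-\int_0^\infty\sigma(u)\,dt:\ u\text{ a trajectory with }u_\Gamma(0)=g\Big\}.
\]
One such trajectory is the restriction of $u^g=e^{-it(L-i\eta)}g$, which decays by Lemma~\ref{lem:res}(d). For any other, $\hat u-G(z)g$ is homogeneous. Step 1 therefore gives $\mathcal F(\hat u)\ge c\|\hat u\|_z^2-C\|G(z)g\|_z^2$. By \eqref{eq:flux}, $-\int J_{-w}\,dt=\mathcal N(g)-\int\mathcal F\,dt$. Plancherel's theorem and Step 2 now give $S(g)\le C\|g\|^2$.

A finite supremum of a Hermitian form over the fibers of a linear map is homogeneous and obeys the parallelogram law. Hence $S(g)=\ip{P_\Gamma g}{g}$ with $P_\Gamma$ Hermitian. Concatenating trajectories gives $S(u(t))-S(u(0))\le\int_0^t\sigma$. Differentiation at $t=0$ yields
\[
2\Im\ip{P_\Gamma(Lu)_\Gamma}{u_\Gamma}-2\eta S(u_\Gamma)\le J_{-w}(u).
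\]
The sites $y\le-w$ contribute $-J_{-w}(u)$ to $2\Im\ip{PLu}{u}$. This proves the stated inequality.

\emph{Step 4: lower bound.} Take $u=u^g$ on the whole line. Then $-\int J_{-w}\,dt=2\eta\int\|u\|^2_{y\le-w}\,dt$, so $\int(\mathcal Q+\eta\|u\|^2)\,dt\lesssim S(g)$. Summation by parts gives
\[
|\Im\ip{Lv}{v}|\lesssim\mathcal Q(v)+|v_0|(|v_0-v_{-1}|+|v_1-v_0|).
\]
We apply Plancherel's theorem to $\|g\|^2=2\int(\eta\|u\|^2-\Im\ip{Lu}{u})\,dt$ and use Step 2:
\begin{equation}\label{eq:low}
\|g\|^2\lesssim S(g)+\|g\|\Big(\int\omega|\hat u_0|^2d\lambda\Big)^{1/2}.
\end{equation}
Let $\Lambda\ge1$ and $\ell=\lceil\Lambda/\omega\rceil$. If $2\ell\ge m$, then $|\hat u_0|^2\le2\ell\mathcal Q(\hat u)$. Otherwise let $b_y=\ell^{-2}\min(y,2\ell-y)_+$. Then $|\hat u_0-\ip{\hat u}{b}|^2\le2\ell\mathcal Q(\hat u)$ and $z\ip{\hat u}{b}=\gamma^{-2}\ip{\nabla\hat u}{\nabla b}-\ip gb$. In both cases
\[
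\omega|\hat u_0|^2\lesssim\Lambda\mathcal Q(\hat u)+\frac{\omega}{|z|^2}\Big(\frac1\ell\sum_{0<y<2\ell}|g_y|\Big)^2 .
\]
Integration over $|z|\ge1$ and over the sets $\omega\asymp2^{-l}$, with Hardy's inequality, gives $\int\omega|\hat u_0|^2d\lambda\lesssim\Lambda S(g)+\|g\|^2/\Lambda$. For a large constant $\Lambda$, \eqref{eq:low} implies $\|g\|^2\lesssim S(g)$.
\end{proof}

We next separate outgoing from incoming waves. A \emph{window} of width $\ell\in[w,n]$ is a translate and dilate $\chi\ge0$ of a fixed smooth bump, with support of length $\ell$, normalized by $\sum_j\chi_j\chi_{j+1}=1$. It is \emph{wide} if $\ell\asymp n$. The associated cutoff $\tilde\chi_j=\sum_{l<j}\chi_l\chi_{l+1}$ rises from $0$ to $1$. Write $\psi(D)$ for the Fourier multiplier with symbol $\psi(\xi)$, $|\xi|\le\pi$, and put $s=2\sin D$. Then
\begin{equation}\label{eq:win}
i[T,\tilde\chi]=\chi s\chi,\qquad \ip{\chi s\chi u}{u}=\sum_j\chi_j\chi_{j+1}J_j(u).
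\end{equation}
Let $\varrho$ be a smooth nondecreasing step, equal to $0$ below $1$ and to $1$ above $2$. With a constant $C_1$ fixed in \eqref{eq:ell} below, put
\[
\psi_\pm(\xi)=\varrho\big(\pm\xi/(\delta^2\kappa)\big)-\varrho\big(\pm\xi/(C_1\kappa)\big),\qquad A_\pm(\chi)=|s|^{1/2}\psi_\pm(D)\chi .
\]
Thus $\|A_\pm\|^2\lesssim\kappa/\ell$. The kernel of $\psi_\pm(D)$ has first absolute moment $O(1/(\delta^2\kappa))$. Since $\delta^2\kappa w\ge X^{5/8}$, the kernels of $\psi_\pm(D)$ and $\kappa^{-1}s\psi_\pm(D)$ have $\ell^1$ norm $O(X^{-\infty})$ beyond the distance $w/2$. Let $\chi_1$ and $\chi_2$ be the windows on $[n-8w,n-7w]$ and $[n-4w,n-3w]$.

\begin{lem}\label{lem:refl}
For $\Im z\ge\eta$,
\[
\|A_-(\chi_2)G(z)\|^2\lesssim1/\Im z,\qquad \|A_-(\chi_2)G(z)A_\pm(\chi_1)^*\|\lesssim\kappa^2+O(X^{-\infty}).
\]
\end{lem}
\begin{proof}
By \eqref{eq:G} and Lemma~\ref{lem:res}(b), each row $j<n$ of $G$ has squared norm $O(1/(|\mu|\Im z))$. A central difference in $j$ multiplies each exponential by $\pm2\mu$ or $0$, and $|\mu|\gtrsim1/w$. Hilbert--Schmidt norms then give
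\[
\||s|^{1/2}\chi_2G\|^2\le\|\chi_2G\|\,\|s\chi_2G\|\lesssim1/\Im z .
\]
Between the two windows, $G_{jj'}=(\zeta^we^+_j+r\zeta^{8w}e^-_j)e_{j'}/(2\mu)$, where
\[
e_j=\zeta^{n-6w-j},\qquad e_j^+=\zeta^{j-n+5w},\qquad e_j^-=\zeta^{n-2w-j}.
\]
As before, $\|A_\pm(\chi_1)\bar e\|$ and $\|A_-(\chi_2)e^\pm\|$ are $O(|\mu|^{1/2})$. The amplitudes $\chi_2|e^\pm|$ are smooth on the scale $w$, uniformly in $\zeta$. So $\|A_-(\chi_2)e^\pm\|$ gains a factor $O(X^{-\infty})$ unless $\pm\arg\zeta$ is within $\delta^2\kappa/2$ of the support of $\psi_-$. Since $0<\arg\zeta<\pi$, only the term with $r$ can matter, and only if $\arg\zeta\lesssim\kappa$. That term is also $O(X^{-\infty})$ unless $1-|\zeta|\le\kappa$. In the remaining case $|z|=|1-\zeta|^2/|\zeta|\lesssim\kappa^2$, and Lemma~\ref{lem:res}(c) applies.
\end{proof}

\section{Stability of the multi-dimensional operator}\label{sec:stab}
One-dimensional bounds pass to Kronecker sums by the following version of the argument in \cite{BD83}. Tensor factors $I$ are suppressed.

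\begin{lem}\label{lem:tensor}
Let $A,B$ be bounded operators on two Hilbert spaces, with $\Im A\le0$ and $\Im B\le0$. Let $Q_1,Q_2$ act in the first factor, let $\varepsilon>0$, and let $\psi:\mathbb R\to[0,1]$ be Lipschitz. Then
\begin{multline*}
\|Q_1(A+B-i\varepsilon)^{-1}Q_2\|\le\sup_{\psi(t)<1}\|Q_1(A-t-i\varepsilon)^{-1}Q_2\|\\
+\|Q_1\|\|Q_2\|\Big(\sup_{\psi(t)>0}\|(B+t-i\varepsilon)^{-1}\|+\operatorname{Lip}\psi\Big).
\end{multline*}
\end{lem}
\begin{proof}
By the Sz.-Nagy dilation theorem \cite{NF70}, there are self-adjoint $\mathbf A,\mathbf B$ on larger spaces whose unitary groups compress to $e^{-itA}$ and $e^{-itB}$ for $t\ge0$. By Laplace transformation, the three resolvents are compressions of those of $\mathbf A+\mathbf B$, $\mathbf A$ and $\mathbf B$. Now write
\[
\frac1{a+b-i\varepsilon}=\frac{1-\psi(-b)}{a+b-i\varepsilon}+\frac{\psi(a)}{a+b-i\varepsilon}+\frac{\psi(-b)-\psi(a)}{a+b-i\varepsilon}.
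\]
In the first term, compress the first factor and use the spectral theorem for $\mathbf B$. In the second, exchange the roles. The third is bounded by $\operatorname{Lip}\psi$.
\end{proof}

From now on $V$ is admissible. Put $V^\sharp(x)=V([x]_{n-10w})$ and $H^\sharp=\sum_iL_i+V^\sharp$. Then $H-H^\sharp=O(\eta)$, and this difference vanishes on $\Omega_{n-10w}$. Let $P_i$ be the matrix of Lemma~\ref{lem:P} in the variable $x_i$, with a mirrored block at the left end if $\mathbb I=\mathbb Z$. Every $P_i$ commutes with $V^\sharp$. In the equivalent inner product defined by $\prod_iP_i$ we therefore have
\begin{equation}\label{eq:diss}
-\Im\ip{H^\sharp u}{u}=\sum_i\mathcal D_i(u)-\eta\sum_i\|u\|^2_{|x_i|>n-w},\qquad \mathcal D_i\ge0 .
\end{equation}
A contraction that acts in $x_l$ alone, $l\ne i$, does not increase $\mathcal D_i$. We argue at the face $x_i=n$; the face $x_i=-n$ is its mirror image. Write $j=x_i$ and $H^\sharp=L_i+B(j)$, where the tangential operator $B(j)$ equals a fixed $B$ for $j\ge n-10w$. Both $L_i-i\eta$ and $B-i(d-1)\eta$ satisfy the hypothesis of Lemma~\ref{lem:tensor}.

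We also need an elliptic estimate. Multiply $H^\sharp+t$ by $\prod_iM_{x_i}$, pair with $u$ in $\ell^2$, and sum by parts. All weights have arguments in $[-\theta,d\theta]$, a sector of opening less than $\pi$. By \eqref{eq:A1} and Hardy's inequality,
\[
\|\nabla u\|^2+t\|u\|^2\lesssim\|(H^\sharp+t)u\|\|u\|+\kappa^2\|u\|^2\qquad(t\ge0).
\]
The same holds for $B(j)$ and on the infinite grid. Fix $C_1$ so that
\begin{equation}\label{eq:ell}
\|(B(j)+t)^{-1}\|\lesssim1/t\qquad\text{for }t\ge2-2\cos(C_1\kappa).
\end{equation}

\begin{lem}\label{lem:flux}
Let $Hu=f$, $n/8\le a\le n/2$, $0\le b\le n/2$, and $f=0$ on $\Omega_b$. Put
\[
U=\|u\|_{\Omega_a^c}+\tau\|f\|_{\Omega_a^c},\qquad U'=\|u\|_{\Omega^c_{b-w}}+\tau\|f\|.
\]
For a wide window $\chi$ in the variable $x_i$, supported in $[a+2w,n-10w]$,
\begin{gather}
i[T_i,\tilde\chi]u=A_+^*A_+u-A_-^*A_-u+O(\eta U),\label{eq:split}\\
\tau^2\|[T_i,\tilde\chi]u\|^2\lesssim\tau\|f\|U'+\delta U^2.\label{eq:comm}
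\end{gather}
If $f=0$ outside $\Omega_a$, then also
\begin{equation}\label{eq:in}
\tau\|A_-u\|^2\lesssim(\kappa^4+\delta)U^2 .
\end{equation}
\end{lem}
\begin{proof}
We regard $u$ as a sequence in $j$ with values in the weighted tangential space. Windows may now have any width $\ell\ge w$ and any support in $[a+2w,n-2w]$. Put
\[
F_\pm(\chi)=\|A_\pm(\chi)u\|^2,\qquad W=\|f\|U'+\eta U^2,\qquad W'=\|f\|_{\Omega_a^c}U'+\eta U^2 .
\]
If a bounded cutoff $\rho$ is smooth on the scale $w$ and supported in $(a,n)$, then
\begin{equation}\label{eq:cut}
(T_i+B(j))\rho u=\rho f-is\big((\nabla\rho)u\big)+O(\eta U).
\end{equation}

\emph{Splitting.} By \eqref{eq:A2}, $B(j)=B+O(1/\tau)$ for $j\ge a$. Take $\rho=\ell^{1/2}\chi$, apply the Fourier transform in $j$, and use \eqref{eq:ell}. This gives $\|s1_{|D|\ge C_1\kappa}\rho u\|\lesssim U/w\le\delta^2\kappa U$. The frequencies $|\xi|\le2\delta^2\kappa$ obey the same bound trivially. At all other frequencies $\psi_+^2+\psi_-^2=1$. Since $\delta^2\kappa/w\le\eta$, \eqref{eq:win} gives \eqref{eq:split} for every window.

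\emph{Net flux.} By \eqref{eq:diss}, $\sum_l\mathcal D_l(u)\lesssim W$. The same balance restricted to $x_i>j$ gives $J_j(u)\lesssim W$. So by \eqref{eq:win} and \eqref{eq:split},
\begin{equation}\label{eq:net}
F_+(\chi)-F_-(\chi)\le CW .
\end{equation}

\emph{Transport.} Take $0\le\rho\le1$ equal to $1$ on $[a+w,n-\frac32w]$ and supported in $(a,n-w)$. Let $v^\pm=\psi_\pm(D)\rho u$, and continue $B(j)$ constantly for $j<a$. The kernel bounds give $\|[B(\cdot),\psi_\pm(D)]\|\lesssim(\delta n)^{-2}\le\eta$. They also show that the term with $\nabla\rho$ in \eqref{eq:cut} is negligible at distance $w/2$ from its support. Thus
\[
(T_i+B(j))v^\pm=\psi_\pm(D)\rho f+O(\eta U)\qquad\text{on }[a+2w,n-2w].
\]
For $j<j'$ in this interval, \eqref{eq:flux} gives
\[
J_j(v^\pm)-J_{j'}(v^\pm)=2\sum_{l\ne i}\mathcal D_l(1_{(j,j']}v^\pm)+O(W').
\]
Here the pairing with $f$ involves $u$ on $\Omega_{b-w}$ only through the kernel tails. The sum on the right lies between $0$ and $CW$. Moreover $\pm\ip{\chi s\chi v^\pm}{v^\pm}=F_\pm(\chi)+O(\eta U^2)$, because for $\psi=\psi_\pm(D)$
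\[
\psi\chi s\chi\psi-\chi\psi s\psi\chi=[\psi,\chi]s\chi\psi+\chi\psi s[\chi,\psi]=O((\delta w)^{-2})=O(\eta).
\]
Averaging over $j$ and $j'$ shows that, if $\chi$ lies to the left of $\chi'$,
\begin{equation}\label{eq:trans}
-CW'\le\pm\big(F_\pm(\chi)-F_\pm(\chi')\big)\le CW .
\end{equation}

\emph{Reflection.} Let $\varepsilon=\eta+\|f\|_{\Omega_a^c}/U'$, with $0/0=0$. By \eqref{eq:split},
\[
(L_i+B-id\eta-i\varepsilon)\tilde\chi_1u=-i(A_+^*A_+-A_-^*A_-)(\chi_1)u+g,\qquad \|g\|\lesssim\|f\|_{\Omega_a^c}+\eta U .
\]
Note that $\|g\|^2/\varepsilon\lesssim W'$. Lemma~\ref{lem:tensor} with $\psi=0$ and Lemma~\ref{lem:refl} give
\[
F_-(\chi_2)\lesssim\kappa^4\big(F_+(\chi_1)+F_-(\chi_1)\big)+W'.
\]
Let $\chi$ be the wide window of the statement. By \eqref{eq:trans}, and up to $CW'$, $F_+(\chi_1)$ is at most $F_+(\chi)$, while $F_-(\chi)$ and $F_-(\chi_1)$ are at most $F_-(\chi_2)$. For small $\kappa_0$ it follows that
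\[
F_-(\chi)\lesssim\kappa^4F_+(\chi)+W'.
\]
As $\|A_\pm(\chi)\|^2\lesssim1/\tau$, this gives \eqref{eq:in}. With \eqref{eq:net} it gives $F_+(\chi)+F_-(\chi)\lesssim W$, and \eqref{eq:comm} then follows from \eqref{eq:split}.
\end{proof}

\begin{thm}[Stability]\label{thm:stab}
Under the assumptions of Section~\ref{sec:grid}, let $V$ be admissible and nontrapping. Then $H-\lambda$ is invertible and
\[
\|(H-\lambda)^{-1}\|\le C\tau\qquad\text{for real $\lambda$ with }|\lambda|\le2^{-d}\kappa^2/C_0 .
\]
\end{thm}
\begin{proof}
We use induction on $d$, keeping the interval in \eqref{eq:N} fixed and letting the other constants grow. For $d=0$ the claim is \eqref{eq:N}.

Apply \eqref{eq:N} to $\chi(x_i)v'$, where $\chi$ is a window of width $w$ at $n-10w$ and $v'$ depends on the other variables. Since $\|T_i\chi\|\lesssim w^{-2}\le\eta$ and $\eta\tau$ is small, the restriction of $V$ to $x_i=n-10w$ is nontrapping. It is also admissible. The induction hypothesis, which tolerates perturbations of size $O(\eta)$, gives $\|(B+t-id\eta)^{-1}\|\lesssim\tau$ for $|t|\le2^{1-d}\kappa^2/C_0$.

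Absorb $\lambda$ into $V$ and let $t_0=2^{-d}\kappa^2/C_0$. Choose $\psi$ equal to $1$ for $|t|\le t_0/2$ and for $t\ge2$, and equal to $0$ unless $|t|\le t_0$ or $t\ge1$. We can arrange $\operatorname{Lip}\psi\lesssim\kappa^{-2}\le\tau$. Where $\psi>0$, the tangential resolvent is $O(\tau)$, by the above and \eqref{eq:ell}. Where $\psi<1$, the entries of $G(t+2i\eta)$ are $O(1/\kappa)$ by \eqref{eq:G}, so its restriction to $j\ge0$ has norm $O(\tau)$. Lemma~\ref{lem:tensor} yields
\begin{equation}\label{eq:model}
\|v\|\le C_2\tau\|(L_i+B-i(d+1)\eta)v\|\qquad\text{for $v$ supported in }x_i>n/8 .
\end{equation}

Let $Hu=f$, and let $\chi$ be the window on $[(1-\beta)n,(1-\beta/2)n]$. On the support of $\tilde\chi$ we have $\|B(j)-B\|\le C\beta/\tau$. For a small constant $\beta$, \eqref{eq:model} therefore gives
\[
\|\tilde\chi u\|\lesssim\tau\big(\|f\|+\|[T_i,\tilde\chi]u\|\big).
\]
Let $\chi'$ be the window on $[(1-\beta/2)n,(1-\beta/4)n]$, and let $\Theta$ be the product of $1-\tilde\chi'$ over all faces. By \eqref{eq:N},
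\[
\|\Theta u\|\lesssim\tau\Big(\|f\|+\sum_{\rm faces}\|[T_i,\tilde\chi']u\|\Big).
\]
These cutoffs cover the grid. By \eqref{eq:comm} with $a=n/8$ and $b=0$,
\[
\|u\|^2\lesssim\tau^2\|f\|^2+\tau\|f\|\|u\|+\delta\|u\|^2 .
\]
Hence $\|u\|\lesssim\tau\|f\|$.
\end{proof}

\begin{rem}[Necessity]
For $v$ supported in $\Omega_{n-1}$ we have $Hv=H_\infty v$. So the conclusion implies an estimate of the form \eqref{eq:N} on the smaller interval. This remains true for any boundary treatment that leaves the action on such $v$ unchanged.
\end{rem}

\section{Accuracy of the layers}\label{sec:acc}
We first compare with the infinite grid at a slightly complex energy. The imaginary part is removed for each model problem in Section~\ref{sec:MP}. Put
\[
\mathcal E=\kappa^2+X^{-1/32},\qquad \varepsilon_1=X^{-1/16}/\tau .
\]

\begin{thm}\label{thm:acc}
Under the assumptions of Theorem~\ref{thm:stab}, let $f$ be supported in $\Omega_{n/2}$ and $u=H^{-1}f$. Then
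\[
\|u-(H_\infty-i\varepsilon_1)^{-1}f\|_{\Omega_{n/2}}\le C\mathcal E\|u\| .
\]
\end{thm}
\begin{proof}
Let $g$ be supported in $\Omega_{n/2}$ with $\|g\|=1$, and let $v=(H_\infty+i\varepsilon_1)^{-1}g$. Then $\varepsilon_1\|v\|^2\le\|v\|_{\Omega_{n/2}}$.

The conjugate $\bar v$ solves $(T+\bar V-i\varepsilon_1)\bar v=\bar g$. The splitting and transport steps of Lemma~\ref{lem:flux} apply to it with $a=n/2$, $U=\|v\|$ and no weights. In the transport step, take $\rho=1$ on $[a+w,\infty)$ and let $\varepsilon_1\|\cdot\|^2$ replace the tangential dissipation. The fluxes tend to zero as $j'\to\infty$. Conjugation exchanges $A_+$ and $A_-$, so for wide windows
\[
\|A_+v\|^2\lesssim\eta\|v\|^2,\qquad \|A_-v\|^2\lesssim\varepsilon_1\|v\|^2 .
\]
Apply \eqref{eq:N} to $v$ cut off between $\Omega_{4n/5}$ and $\Omega_{9n/10}$, and use \eqref{eq:split}. This gives $\|v\|^2_{\Omega_{4n/5}}\lesssim\tau^2+\tau\|v\|_{\Omega_{n/2}}$. Since $\eta=\delta^{1/2}\varepsilon_1$, we conclude that
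\[
\|v\|_{\Omega_{4n/5}}\lesssim\tau,\qquad \|v\|\lesssim\delta^{-1/4}\tau,\qquad \|A_+v\|^2\lesssim\delta^{1/2}\tau,\qquad \|A_-v\|^2\lesssim\tau .
\]
Let $\Theta$ be the product cutoff built from the windows on $[0.6n,0.7n]$. Then
\[
\ip{u-(H_\infty-i\varepsilon_1)^{-1}f}{g}=\ip{[T,\Theta]u-i\varepsilon_1\Theta u}{v}.
\]
By \eqref{eq:split}, the right side is at most a constant times
\[
\sum_{\rm faces}\big(\|A_+u\|\|A_+v\|+\|A_-u\|\|A_-v\|\big)+\eta\|u\|\|v\|+\varepsilon_1\tau\|u\| .
\]
Now $\|A_+u\|^2\lesssim\|u\|^2/\tau$, and \eqref{eq:in} bounds $A_-u$. The total is $O(\kappa^2+\delta^{1/4})\|u\|$.
\end{proof}

\begin{rem}[Order of the error]
The term $\kappa^2$ has the size of the actual reflection at the turning point, since $r=(\gamma^2-1)z/16+O(z^2)+O(X^{-\infty})$.
\end{rem}

\section{The model problems}\label{sec:MP}
\subsection{Many-electron break-up}
Expanding a $d$-electron atom in finitely many partial waves gives, on $\mathbb N^d$,
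\begin{equation}\label{eq:coul}
V=\sum_i\frac{c_i}{x_i^2}+hV^C-\kappa^2,\qquad V^C=-\sum_i\frac Z{x_i}+\sum_{i<l}\sum_{p=0}^{p_0}C^{il}_p\,\frac{\min(x_i,x_l)^p}{\max(x_i,x_l)^{p+1}} .
\end{equation}
The centrifugal matrices $c_i\ge0$ are diagonal, and the angular coupling matrices $C_p^{il}$ are Hermitian. The potential of problem MP3 in \cite{RVZ10} is the case $d=2$, $Z=1$, $c_i=C_p^{il}=0$.

\begin{thm}\label{thm:coul}
Fix $d$, $k>0$, $Z$ and the matrices in \eqref{eq:coul}, and take layers as in Section~\ref{sec:grid}. There are $h_0,R_0,C$, depending only on these data and on $\theta,C_0$, such that for $h\le h_0$ and $R\ge R_0$,
\[
C^{-1}R/k\le\|(h^{-2}H)^{-1}\|\le CR/k,
\]
and Theorem~\ref{thm:acc} applies. Further, fix $h\le h_0$ and a finitely supported $f$. The outgoing solution $u^{\rm out}=\lim_{\varepsilon\downarrow0}(H_\infty-i\varepsilon)^{-1}f$ exists pointwise. If the total rate $\Im\ip{u^{\rm out}}{f}$ is not zero, then
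\[
\limsup_{n\to\infty}\frac{\|H^{-1}f-u^{\rm out}\|_{\Omega_{n/2}}}{\|H^{-1}f\|}\le Ch^2 .
\]
\end{thm}
\begin{proof}
Admissibility is immediate. For \eqref{eq:N} we use a discrete virial argument. Let $v$ be finitely supported and put
\[
Y_iv=(x_i+\tfrac12)v(\cdot+e_i)-(x_i-\tfrac12)v(\cdot-e_i),\qquad Y=\sum_iY_i .
\]
Summation by parts gives
\begin{align*}
\Re\ip{Tv}{Yv}&=2\|\nabla v\|^2-\tfrac12\textstyle\sum_i\|T_iv\|^2,\\
\Re\ip{Vv}{Yv}&=-\textstyle\sum_{i,x}(x_i+\frac12)\Re\ip{\nabla_iV(x)v(x)}{v(x+e_i)} .
\end{align*}
The function $V^C$ is homogeneous of degree $-1$ and smooth up to the diagonals. Hence $\|x_i\nabla_iV^C\|\lesssim1/x_i$ and
\[
\Big\|V^C+\sum_i(x_i+\tfrac12)\nabla_iV^C\Big\|\lesssim\sum_ix_i^{-2}+\sum_{i<l}x_i^{-1}1_{x_i=x_l}.
\]
Hardy's inequality and the one-dimensional bound $|v_j|^2\le j\|\nabla v\|^2$ then give $\Re\ip{V^Cv}{Yv}=\ip{V^Cv}{v}+O(\|\nabla v\|^2)$. In the same way, the $i$th centrifugal term contributes $2\ip{c_ix_i^{-2}v}{v}+O(\|x_i^{-2}v\|\|\nabla v\|)$.

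Let $K_i=T_i+c_i/x_i^2$ and $K=\sum_iK_i$. For every $\alpha>0$,
\begin{equation}\label{eq:rell}
\|x_i^{-2}v\|^2\le\alpha\|\nabla_iv\|^2+C_\alpha\|K_iv\|^2 .
\end{equation}
This is a scalar one-dimensional statement, and Hardy's inequality handles all but finitely many sites. If it failed at those, a pointwise limit would give a nonzero solution of $K_iv=0$ with $\nabla v\in\ell^2$. But a solution with $v_0=0$ and $v_1=1$ is convex, so its differences are at least $1$.

The $K_i$ are nonnegative and commute, so $\sum_i\|K_iv\|^2\le\|Kv\|^2$. For small $\alpha$ and $h$, \eqref{eq:rell} now gives
\[
\Re\ip{H_\infty v}{Yv}\ge2\ip{Kv}{v}+h\ip{V^Cv}{v}-\tfrac12\|\nabla v\|^2-C\|Kv\|^2 .
\]
Let $|\lambda|\le\kappa^2/2$ and $g=(H_\infty-\lambda)v$. Then $\|Kv\|\lesssim\|g\|+\kappa^2\|v\|+h\|\nabla v\|$. Since $\Re\ip v{Yv}=0$, for small $h$ we obtain
\begin{equation}\label{eq:vir}
\Re\ip g{Yv}\ge\tfrac14\kappa^2\|v\|^2-\|g\|\|v\|-C\|g\|^2 .
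\end{equation}
If $v$ is supported in $\Omega_n$, then $\|Yv\|\lesssim n\|\nabla v\|+\|v\|\lesssim n\kappa\|v\|+\tau\|g\|$. So \eqref{eq:vir} implies \eqref{eq:N}, and Theorems~\ref{thm:stab} and~\ref{thm:acc} apply.

For the lower bound, let $v$ be $e^{i\xi x_1}$ times a smooth bump on $(n/4,n/3)^d$, where $2-2\cos\xi=\kappa^2$. Then $\|Hv\|\lesssim\|v\|/\tau$.

Finally fix $h$. The operator $H_\infty$ and its first two commutators with the self-adjoint operator $iY$ are bounded, because $x_i\nabla_iV$ and $x_ix_l\nabla_i\nabla_lV$ are bounded. By \eqref{eq:vir}, the first commutator is strictly positive on a spectral interval around $0$. Under these conditions Mourre's theorem \cite{M81}, in the sharp form of \cite{Sa97}, says that $(1+|Y|)^{-1}(H_\infty-z)^{-1}(1+|Y|)^{-1}$ is H\"older continuous of order $\frac12$ up to the real axis near $0$. Hence $u^{\rm out}$ exists, and
\[
\|(H_\infty-i\varepsilon_1)^{-1}f-u^{\rm out}\|_{\Omega_n}\le C_{f,h}\,n\,\varepsilon_1^{1/2}=o(\sqrt n).
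\]
The flux of $u^{\rm out}$ through the boundary of every large cube is twice the total rate. So $\|u^{\rm out}\|_{\Omega_{n/2}}\ge c_{f,h}\sqrt n$. Theorem~\ref{thm:acc} now gives first $\|H^{-1}f\|\ge c'_{f,h}\sqrt n$, and then the claim.
\end{proof}

The same computation proves \eqref{eq:N} for $V=-\kappa^2$ on $\mathbb Z^d$, which is the medium of problem MP1 in \cite{RVZ10}.

\subsection{Localized scatterers}
Now let $\mathbb I=\mathbb Z$ and $q=1$. Let $V\ge-C_0\kappa^2$ be real, with $V=V_n=-\kappa^2$ outside $\Omega_{n/8}$. No regularity is assumed. Put $\Omega=\Omega_{n/2}$ and
\[
R_\varepsilon=1_\Omega(H_\infty-i\varepsilon)^{-1}1_\Omega,\qquad K_{\rm out}=\limsup_{\varepsilon\downarrow0}\|R_\varepsilon\|,\qquad K_{\rm ecs}=\|H^{-1}\| ,
\]
where the value $\infty$ is allowed.

\begin{thm}\label{thm:trap}
Fix $p>0$, and let $\kappa_0$, $X_0$ and the constants also depend on $p$. If $\min(K_{\rm out},K_{\rm ecs})\le X^p\tau$, then $H$ is invertible, $R_0=\lim_{\varepsilon\downarrow0}R_\varepsilon$ exists, and
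\[
K_{\rm ecs}\asymp K_{\rm out},\qquad \|1_\Omega H^{-1}1_\Omega-R_0\|\le C\mathcal E\|R_0\| .
\]
\end{thm}
\begin{proof}
The test function used above shows $K_{\rm out},K_{\rm ecs}\gtrsim\tau$. The tangential operators are free, so \eqref{eq:model} holds. Let $Hu=f$. If $n/8\le a<a'\le n/6$ and $a'-a\asymp n$, then \eqref{eq:model} and \eqref{eq:comm} give $\|u\|^2_{\Omega_{a'}^c}\lesssim\tau\|f\|U'+\delta\|u\|^2_{\Omega_a^c}$. Iterating a fixed number of times, with $E=\Omega_{n/6}^c$,
\begin{equation}\label{eq:ext}
\|u\|_E^2\lesssim\tau\|f\|U'+X^{-4p}\|u\|^2 .
\end{equation}
For cutoffs $\Theta$ that are smooth on the scale $n$, we use the local energy estimate $\|[T,\Theta]v\|\lesssim\|v\|/\tau+\|(T-\kappa^2)v\|$. The norms on the right are taken on a neighborhood of width $\asymp n$ of the support of $\nabla\Theta$. Let $\Theta_1$ fall from $1$ to $0$ between $\Omega_{n/5}$ and $\Omega_{n/4}$, and $\Theta_2$ between $\Omega_{n/3}$ and $\Omega_{2n/5}$.

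If $K_{\rm out}\le X^p\tau$, then $\|\Theta_2u\|\le K_{\rm out}\|H_\infty\Theta_2u\|\lesssim X^p(\tau\|f\|+\|u\|_E)$. With \eqref{eq:ext}, this shows $K_{\rm ecs}\lesssim X^{2p}\tau$ under either hypothesis. Now use \eqref{eq:ext} with $b=0$ and with $b=n/5$. Since $H^T$ is similar to $H$ through the diagonal matrix $\prod_iM_{x_i}$, we get
\begin{equation}\label{eq:ext2}
\|1_EH^{-1}\|+\|H^{-1}1_E\|\lesssim(\tau K_{\rm ecs})^{1/2},\qquad \|1_EH^{-1}1_{\Omega_{n/5}^c}\|\lesssim\tau .
\end{equation}

Let $H^0$ be the ECS matrix for $V=-\kappa^2$, and let $G_\varepsilon=(T-\kappa^2-i\varepsilon)^{-1}$. We claim that $\|1_\Omega G_\varepsilon^2\,1_\Omega\|\lesssim\tau^2$. Take a smooth $\psi$ supported in $(\frac12,2)$ and equal to $1$ near $1$. The part with $1-\psi(T/\kappa^2)$ is $O(\kappa^{-4})$. The rest is bounded by $\int_0^\infty t\|1_\Omega e^{-itT}\psi(T/\kappa^2)1_\Omega\|\,dt$. The group speed is $\asymp\kappa$, so for $t\ge C\tau$ integration by parts bounds this norm by $C_lX^d(\kappa^2t)^{-l}$ for every $l$. This proves the claim. With Theorem~\ref{thm:acc}, it shows that
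\[
\Delta_\varepsilon=1_\Omega\big((H^0)^{-1}-G_\varepsilon\big)1_\Omega
\]
has a limit $\Delta_0$ with $\|\Delta_0\|\lesssim\mathcal E\tau$.

For $f$ supported in $\Omega$, put $u=H^{-1}f$ and $g=H^0(1-\Theta_1)u=(1-\Theta_1)f-[T,\Theta_1]u$. The function $\tilde u=\Theta_2u+(1-\Theta_2)G_\varepsilon g$ satisfies
\[
(H_\infty-i\varepsilon)\tilde u=f+[T,\Theta_2]\Delta_\varepsilon g-i\varepsilon\Theta_2u .
\]
As $\varepsilon\downarrow0$, the right side tends to $(I+\mathcal K)f$, and $1_\Omega\tilde u$ tends to $\mathcal Zf$, where
\[
\mathcal Kf=[T,\Theta_2]\Delta_0g,\qquad \mathcal Zf=1_\Omega u-(1-\Theta_2)\Delta_0g .
\]
Since $\Delta_0g$ solves the free homogeneous equation inside $\Omega$, we have $\|\mathcal Kf\|\lesssim\mathcal E\|g\|$. Also $\|g\|\lesssim\|f\|+\|u\|_E/\tau$. By \eqref{eq:ext2},
\[
\|\mathcal K\|\lesssim\mathcal E(K_{\rm ecs}/\tau)^{1/2},\qquad \|\mathcal Z-1_\Omega H^{-1}1_\Omega\|\lesssim\mathcal EK_{\rm ecs}.
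\]
The range of $\mathcal K$ consists of functions that vanish on $\Omega_{n/5}$. On such functions, again by \eqref{eq:ext2}, $\mathcal K$ has norm $O(\mathcal E)\le\frac12$ and $\mathcal Z$ has norm $O((\tau K_{\rm ecs})^{1/2})$. So $I+\mathcal K$ is invertible by a Neumann series, $R_\varepsilon\to R_0=\mathcal Z(I+\mathcal K)^{-1}$, and
\[
\|R_0-1_\Omega H^{-1}1_\Omega\|\lesssim\mathcal EK_{\rm ecs}.
\]
In particular $K_{\rm out}\lesssim K_{\rm ecs}$. Conversely, \eqref{eq:ext2} gives $K_{\rm ecs}\le K_{\rm out}+C\mathcal EK_{\rm ecs}+C(\tau K_{\rm ecs})^{1/2}$. Hence $K_{\rm ecs}\lesssim K_{\rm out}+\tau\lesssim K_{\rm out}$.
\end{proof}

\section{Conclusions and outlook}
The discrete ECS layer reflects propagating waves, feeds evanescent ones, and meets other layers in corners. Under the assumptions of Section~\ref{sec:grid}, none of this harms its stability at a fixed number of points per wavelength. For Coulomb break-up with any number of electrons, the matrix has condition number of exact order $R/(kh^2)$. For localized scatterers with polynomial trapping, its inverse has the size of the outgoing resolvent. In both cases the error caused by the layers is of second order in $kh$ as $kR\to\infty$.

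Several questions remain. We have not computed $\kappa_0$, so the practical rule $kh\le0.625$ is not certified. The exponents $1/8$ and $1/32$ were chosen for convenience. We have not verified \eqref{eq:N} for the Gaussian potential of problem MP2 in \cite{RVZ10}. The constants in Theorem~\ref{thm:coul} depend on the partial waves retained and on the energy, and it would be useful to follow them as the expansion grows and as $k\to0$.

\end{document}
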